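\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{When is the projection retraction defined for every step-size?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The step-size bound of Zheng and Xia for Riemannian gradient descent keeps each step in a tube where the projection is unique. We ask on which compact submanifolds $\M^m\subset\R^n$ the projection is unique for tangent steps of any length. Every such $\M$ lies on the boundary of its convex hull, and a hypersurface qualifies if and only if it is convex. If the property survives small perturbations of $\M$ and $n\le 3m/2+1$, then $\M$ is homeomorphic to a sphere. The four projective planes show that this bound is sharp. Among the hypersurfaces of a round sphere that are not homology spheres, only the standard products of two spheres qualify.
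\end{abstract}

\section{Introduction}

For minimizing $f$ over a compact submanifold $\M\subset\R^n$, Lee et al.\ \cite{lee} studied whether strict saddle points are avoided by the iteration
\begin{equation}\label{RG}
x_{i+1}=g(x_i)=P_{\M}\big(x_i-\alpha\operatorname{grad}f(x_i)\big).
\end{equation}
Here $P_\M$ is the nearest point map, and $R_x[u]=P_\M(x+u)$ is the projection retraction \cite{absil}. Zheng and Xia \cite{zx} revised their argument and made the step-size explicit.

\begin{theorem}[\cite{zx}]\label{thm:zx}
Let $P_\M$ be unique and smooth within distance $r$ of $\M$, and let $\|DR_x[u]-DR_x[0]\|\le L\|u\|$ for tangent vectors with $\|u\|<r$. Put $G=\max\|\operatorname{grad}f\|$ and $H=\max\|D\operatorname{grad}f\|$. Then $g$ is an immersion if
\[
\alpha<\min\Big(\frac1{2H},\frac1{3LG},\frac rG\Big).
\]
\end{theorem}

The last term guarantees that \eqref{RG} is defined in the first place. In \cite[Example 1]{zx} it is observed that on the sphere the tangent steps need no such bound. This suggests a question: \emph{on which submanifolds is \eqref{RG} well defined for all $f$ and all $\alpha$?} The property is also needed to apply the saddle avoidance theorem for line-search in \cite[Theorem 3]{mb}, which takes the retraction to be defined on the whole tangent bundle.

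The maximal open domain of $P_\M$ is described in \cite{dudek,ls}. Direct calculation shows that it contains all affine tangent spaces for spheres, Stiefel manifolds, orthogonal groups and their products, see \cite[Section 5.12]{boumal} and \cite[Remark 3]{mb}. We know of no necessary condition in the literature. The closest geometric results are two classical theorems. A closed set onto which \emph{every} point projects uniquely is convex \cite{motzkin}, and a closed hypersurface whose tangent hyperplanes omit a point is star-shaped \cite{halpern}. Embeddings with disjoint tangent spaces are studied in \cite{ghomi}.

We prove three obstructions. Theorem \ref{thm:hull} places $\M$ on the boundary of its convex hull, in any codimension, and bounds the admissible $r$ otherwise. Theorem \ref{thm:sphere} shows that in low codimension only spheres can have the property in a stable way. Theorem \ref{thm:rigid} needs no stability and characterizes the product of two round spheres. The dimension ranges in Section \ref{sec:sphere} parallel those of the Barth--Larsen theorem \cite{larsen}, of Zak's theorem on Severi varieties \cite{zak}, and of the Brehm--K\"uhnel theorem on triangulations \cite{bk}, though we use none of them.

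\medskip
\noindent{\bf Notation.} Throughout, $\M\subset\R^n$ is a smooth, compact, connected submanifold without boundary, of dimension $m\ge1$ and codimension $k=n-m$. Further symbols are collected in Table \ref{t1}. By compactness, $P=P_\M$ is continuous on $\R^n\setminus\A$. We fix $r>0$ such that no point of $\A$ is closer than $r$ to $\M$.

\begin{table}[h]
\caption{Notation.}\label{t1}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$T_x$, $N_x$ & Tangent and normal space at $x$, as linear subspaces of $\R^n$\\
$U\M$, $N\M$ & Unit tangent bundle and normal bundle\\
$\A$ & Medial axis: the points with at least two nearest points in $\M$\\
$K$, $\partial K$ & Convex hull of $\M$ and its relative boundary\\
$P_K$ & Nearest point map onto $K$\\
$\ell$ & Euclidean diameter of $\M$\\
\bottomrule
\end{tabular}
\end{table}

\section{Obstructions}

\subsection{Convex position}

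\begin{definition}\label{def}
The projection retraction is \emph{global} if $x+u\notin\A$ for all $x\in\M$ and $u\in T_x$.
\end{definition}

The objectives $f=-\ip{u}{\cdot}$ show that this holds exactly when \eqref{RG} is single-valued for all $f$ and $\alpha$. We first show that every point is the end of a step of prescribed length.

\begin{lemma}\label{lem:onto}
Suppose that $x+u\notin\A$ whenever $u\in T_x$ and $\|u\|\le t$. Then every $p\in\M$ equals $P(x+tu)$ for some $(x,u)\in U\M$.
\end{lemma}

\begin{proof}
The maps $h_s(x,u)=P(x+su)$, $0\le s\le t$, form a homotopy that starts at the bundle projection $\pi:U\M\to\M$. By the homotopy lifting property, $h_t=\pi\circ\tilde h$ for a map $\tilde h:U\M\to U\M$ homotopic to the identity. On each component of the closed manifold $U\M$, this map has degree one modulo 2. Hence $\tilde h$ is onto, and so is $h_t$.
\qed
\end{proof}

\begin{theorem}\label{thm:hull}
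Suppose that some $p\in\M$ has distance $\rho>0$ from $\partial K$. Then for every $t>\ell+\ell^2/(2\rho)$ there are $x\in\M$ and $u\in T_x$ with $\|u\|\le t$ and $x+u\in\A$. In particular, if the projection retraction is global, then $\M\subset\partial K$.
\end{theorem}

\begin{proof}
Otherwise Lemma \ref{lem:onto} gives $y=x+tu$ with $\|u\|=1$ and $P(y)=p$. Then $\|y-p\|\ge t-\ell$, and $\eta=(y-p)/\|y-p\|$ is parallel to the affine hull of $\M$. For $z\in\M$, expanding $\|y-z\|^2\ge\|y-p\|^2$ yields
\[
\ip{\eta}{z-p}\le\frac{\|z-p\|^2}{2\|y-p\|}\le\frac{\ell^2}{2(t-\ell)}<\rho .
\]
So $p+\rho\eta\notin K$, which contradicts the definition of $\rho$.
\qed
\end{proof}

\begin{corollary}\label{cor}
{\rm(i)} If the projection retraction is global, then $\M$ is smoothly isotopic to a submanifold of a round $(n-1)$-sphere. This excludes all knotted curves in $\R^3$ and all nonorientable surfaces in $\R^4$.

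{\rm(ii)} The projection retraction of a hypersurface is global if and only if the hypersurface is convex.
\end{corollary}

\begin{proof}
(i) Put the origin in the relative interior of $K$. The map $x\mapsto x/\|x\|$ is injective on $\partial K\supset\M$. At each $x\in\M$ there is a supporting hyperplane that misses the origin, and it contains $x+T_x$. Hence $x\notin T_x$, and the map is an embedding of $\M$. Radial interpolation gives the isotopy. Finally, simple closed curves in $S^2$ are unknotted, and closed surfaces in $S^3$ are orientable.

(ii) For $k=1$ the embedding in (i) is onto, so $\M=\partial K$. Conversely, if $\M=\partial K$, the tangent hyperplanes miss the interior of $K$, and outside this interior $P_\M=P_K$.
\qed
\end{proof}

\subsection{A sphere theorem}\label{sec:sphere}

A computed gradient is tangent only up to a relative error. We therefore consider the following form of Definition \ref{def}.

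\begin{assumption}[Robustly global]\label{ass}
There is $\delta>0$ such that
\[
x+u+e\notin\A\qquad\text{for all }x\in\M,\ u\in T_x,\ e\in\R^n\text{ with }\|e\|\le\delta\|u\|.
\]
\end{assumption}

The same condition is forced if the gradient is exact and the constraint is perturbed.

\begin{proposition}\label{prop:stable}
If all embeddings in a $C^\infty$ neighborhood of the inclusion $\M\subset\R^n$ have a global projection retraction, then Assumption \ref{ass} holds.
\end{proposition}

\begin{proof}
Suppose that $y_i=x_i+v_i\in\A$, where $v_i=u_i+e_i$, $u_i\in T_{x_i}$ and $\|e_i\|\le\|u_i\|/i$. Then $\|v_i\|\ge r$, and there are rotations $O_i\to I$ taking $u_i/\|u_i\|$ to $v_i/\|v_i\|$. Fix $s\in(0,r)$ so small that $\|\exp_x(su)-x-su\|\le s/4$ on $U\M$. For large $i$, the point $\exp_{x_i}(su_i/\|u_i\|)$ shows that
\[
\operatorname{dist}(y_i,\M)\le\|v_i\|-s/2 .
\]
Thus a change of $\M$ inside the ball of radius $s/4$ about $x_i$ does not affect the nearest points of $y_i$. Let $\chi$ be a smooth cutoff, equal to one near $0$ and supported in $\{\|z\|<s/4\}$. The maps $z\mapsto z+\chi(z-x_i)(O_i-I)(z-x_i)$ tend to the identity in $C^\infty$. The image of $\M$ has $v_i$ as a tangent vector at $x_i$, so its retraction is not global.
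\qed
\end{proof}

\begin{example}\label{ex}
Let $\mathbb F$ be the real numbers, complex numbers, quaternions or octonions, with $d=\dim_\R\mathbb F$. The projective plane $\M=\mathbb{FP}^2$ consists of the idempotents in the affine space of Hermitian $3\times3$ matrices of trace one. Here
\[
m=2d,\qquad n=3d+2=3m/2+2 .
\]
A matrix has a unique nearest point in $\M$ if its largest eigenvalue is simple. By homogeneity take $x=\operatorname{diag}(1,0,0)$. A tangent vector $u$ is supported on the off-diagonal entries of the first row and column, and $x+u$ has the eigenvalues $0$ and $\frac12(1\pm\sqrt{1+2\|u\|^2})$. The top gap exceeds $\|u\|/\sqrt2$, and adding $e$ moves each eigenvalue by at most $\|e\|$. Hence Assumption \ref{ass} holds with $\delta=1/3$. For these spectral facts in the octonionic case, see \cite{fk,baes}.
\end{example}

In low codimension, two affine tangent spaces usually meet. Projecting a broken line through a common point then joins their base points inside $\M$. Doing this continuously gives the next result.

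\begin{proposition}\label{prop:pi}
Under Assumption \ref{ass}, $\pi_j(\M)=0$ for $1\le j\le m-k$.
\end{proposition}

\begin{proof}
Let $\beta:S^j\to\M$ be smooth, fix $x_0\in\M$, and let $Q$ be the orthogonal projection onto $N_{x_0}$. The linear maps $\R^m\to\R^k$ that are not onto form a finite union of submanifolds of codimension at least $m-k+1>j$. By transversality, there is a smooth family $\Lambda_v:T_{\beta(v)}\to N_{x_0}$, $v\in S^j$, such that $\|\Lambda_v\|\le\delta$ and each $Q_v=Q|_{T_{\beta(v)}}+\Lambda_v$ is onto. Define
\[
u(v)=Q_v^*(Q_vQ_v^*)^{-1}Q(x_0-\beta(v)),\qquad y(v)=\beta(v)+u(v)+\Lambda_vu(v).
\]
The segment $[\beta(v),y(v)]$ misses $\A$ by Assumption \ref{ass}. Moreover $Q(y(v)-x_0)=0$, so the segment $[y(v),x_0]$ lies in $x_0+T_{x_0}$ and misses $\A$ too. Applying $P$ to these segments deforms $\beta$ to a constant map.
\qed
\end{proof}

The sharp bound requires one more degree. We use two well-known lemmas. The first is \cite[Proposition 3.14 and Theorem 3.30]{bp}, and for the second see \cite[Section 4.L]{hatcher}.

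\begin{lemma}[Cut locus]\label{lem:cut}
Let $\M$ be a compact submanifold of a complete Riemannian manifold. For a unit normal $\eta$ at $x$, put
\[
\vartheta(x,\eta)=\sup\{s:\operatorname{dist}(\exp_x(s\eta),\M)=s\}\in(0,\infty],
\]
with the ambient exponential map. Then $\vartheta$ is continuous. The points $\exp_x(\vartheta\eta)$ with $\vartheta<\infty$ form the closure of the set of points joined to $\M$ by at least two shortest geodesics.
\end{lemma}

\begin{lemma}[Steenrod's external square]\label{lem:sq}
Let $\Z_2$ act on $S^\infty\times\M\times\M$ by $(a,p,q)\mapsto(-a,q,p)$, and let $w$ generate $H^1(\RP^\infty;\Z_2)$. For $z\in H^d(\M;\Z_2)$, the quotient carries a class $\Theta(z)$ of degree $2d$ whose restriction to the diagonal $\RP^\infty\times\M$ is $\sum_{i=0}^d w^{d-i}\times Sq^iz$, where $Sq^0z=z$.
\end{lemma}

\begin{lemma}\label{lem:conn}
If $k\ge2$ and $\M$ lies in no hyperplane, then $\overline\A$ is path-connected.
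\end{lemma}

\begin{proof}
By Lemma \ref{lem:cut}, $\overline\A$ is a continuous image of the open subset $O=\{\vartheta<\infty\}$ of the unit normal bundle. We have $\vartheta(x,\eta)=\infty$ exactly when $\eta$ lies in the convex cone
\[
C_x=\{\eta\in N_x:\ip{\eta}{z-x}\le0\text{ for all }z\in\M\},
\]
which contains no line. If $C_x=\{0\}$, the fibre $O_x$ is the whole sphere $S^{k-1}$. Otherwise take a unit vector $\eta_0\in C_x$. For $\eta\in O_x$ and $s\ge0$ we have $\eta-s\eta_0\notin C_x$, so normalizing gives a path in $O_x$ from $\eta$ to $-\eta_0$. Thus $O\to\M$ is open and onto with connected fibres, and $O$ is a connected manifold.
\qed
\end{proof}

The use of external squares in the next proof follows the tradition of non-embedding theorems \cite{haefliger}.

\begin{proposition}\label{prop:H}
Under Assumption \ref{ass}, if $2\le k\le m$, then
\[
H_{k-1}(\M;\Z_2)=H_{m-k+1}(\M;\Z_2)=0 .
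\]
\end{proposition}

\begin{proof}
All coefficients are in $\Z_2$. The two groups are isomorphic by Poincar\'e duality. If $\M$ lies in a hyperplane, apply Proposition \ref{prop:pi} there. Otherwise $\overline\A$ is path-connected. After halving $\delta$, Assumption \ref{ass} holds with $\overline\A$ in place of $\A$.

Put $b=\max_\M\|x\|$ and $t=b+b/\delta$. For $a\in S^{n-1}$, $x\in\M$ and $s\in[0,1]$,
\begin{equation}\label{far}
ta-sx\in T_x\quad\Longrightarrow\quad ta\notin\overline\A,
\end{equation}
because $ta=x+(ta-sx)+(s-1)x$ and $b=\delta(t-b)\le\delta\|ta-sx\|$. Let $B\subset\RP^{n-1}$ be the image of the compact set $\{a\in S^{n-1}:ta\in\overline\A\}$, and let $X=\RP^{n-1}\setminus B$.

Put $d=k-1$. By Thom's representability theorem, every class in $H_d(\M)$ is $\beta_*[V]$ for a smooth map $\beta$ from a closed $d$-manifold $V$. The bundle $E$ of lines in $\beta^*T\M$ is a closed manifold of dimension $d+m-1=n-2$. By \eqref{far} with $s=0$, the tautological map $\tau:E\to\RP^{n-1}$ takes values in $X$. We claim that
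\begin{equation}\label{null}
\tau_*[E]=0\quad\text{in }H_{n-2}(X).
\end{equation}

For nowhere vanishing sections $\zeta,\zeta'$ of $\beta^*N\M$, let $\Delta(\zeta,\zeta')$ be the number modulo 2 of zeros of a generic homotopy between them. This is a relative Euler number on the $k$-manifold $V\times[0,1]$, so it is additive and independent of the homotopy. Take a generic section $\xi$ of the orthogonal complement of $\zeta$ in $\beta^*N\M$. The homotopy $\cos(\pi s)\zeta+\sin(\pi s)\xi$ gives
\begin{equation}\label{minus}
\Delta(\zeta,-\zeta)=\ip{\beta^*w_{k-1}(N\M)}{[V]}=0 .
\end{equation}
Indeed, $\M$ embeds in $\R^{n-1}$ by Corollary \ref{cor}(i), so its normal Stiefel--Whitney class $w_{k-1}$ vanishes \cite[Corollary 11.4]{ms}.

For $y\in\R^n$, let $y^\perp$ be the section given by the normal component of $y$. If $ta\in\overline\A$, then \eqref{far} shows that $a^\perp$ is homotopic without zeros to $(ta-\beta)^\perp$. The sections $(y-\beta)^\perp$, $y\in\overline\A$, have no zeros, and $\overline\A$ is path-connected. Together with \eqref{minus}, this gives
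\begin{equation}\label{diff}
\Delta(a^\perp,a'^\perp)=0\qquad\text{whenever }[a],[a']\in B .
\end{equation}

Now let $\gamma$ be a generic path in $S^{n-1}$ whose endpoints project outside $\tau(E)$. The intersections of its projection with $\tau$ are the pairs $(v,s)$ with $\gamma(s)\in T_{\beta(v)}$, that is, the zeros of the homotopy $\gamma(s)^\perp$. By \eqref{minus} and \eqref{diff}, $\tau$ has even intersection number with every loop in $\RP^{n-1}$ and with every path whose endpoints lie in $B$. Represent $\tau_*[E]$ by a cycle $Z\subset X$ in a fine triangulation of $\RP^{n-1}$. The statement on loops gives $Z=\partial W$, where $W$ is a union of top-dimensional simplices. The statement on paths shows that $B$ lies entirely inside or entirely outside $W$. Replacing $W$ by the complementary union if necessary, we obtain $W\subset X$. This proves \eqref{null}.

Finally, let $z\in H^d(\M)$, and define
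\[
\Psi:X\to(S^\infty\times\M\times\M)/\Z_2,\qquad\Psi([a])=[a,P(ta),P(-ta)].
\]
For $(x,u)\in U\M$, the broken line from $tu$ through $x+tu$ to $x$ misses $\A$. Using it for $u$ and $-u$ simultaneously deforms $\Psi\circ\tau$ into the map $(v,[u])\mapsto[u,\beta(v),\beta(v)]$. Since $\dim V=d$, we have $\beta^*Sq^iz=0$ for $i>0$. Therefore Lemma \ref{lem:sq} and \eqref{null} yield
\[
0=\ip{\tau^*\Psi^*(w^{m-k}\Theta(z))}{[E]}=\ip{w^{m-1}\beta^*z}{[E]}=\ip{z}{\beta_*[V]} .
\]
The last equality holds because $w$ restricts to the generator on each fibre $\RP^{m-1}$ of $E$. As $z$ is arbitrary, $\beta_*[V]=0$.
\qed
\end{proof}

\begin{theorem}\label{thm:sphere}
Suppose that Assumption \ref{ass} holds, as it does when the projection retraction remains global under all small perturbations of $\M$. If
\[
n\le 3m/2+1,
\]
then $\M$ is homeomorphic to $S^m$. For $m=2,4,8,16$, the conclusion fails at $n=3m/2+2$.
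\end{theorem}

\begin{proof}
We may assume $m\ge2$. Put $d=\lfloor m/2\rfloor$. If $m-k\ge d$, then $\M$ is $d$-connected by Proposition \ref{prop:pi}. The only other case is $m=2d$, $k=d+1$. Then $\M$ is $(d-1)$-connected, and $H_d(\M;\Z_2)=0$ by Proposition \ref{prop:H}. For $d=1$ this forces $\M\cong S^2$. For $d\ge2$, the group $H_d(\M;\Z)\cong H^d(\M;\Z)$ is free, hence zero, so $\M$ is again $d$-connected.

By Poincar\'e duality, a $d$-connected closed $m$-manifold is a homotopy sphere. It is homeomorphic to $S^m$ by the classification of surfaces and the theorems of Smale, Freedman and Perelman. The last assertion is Example \ref{ex}.
\qed
\end{proof}

\begin{remark}
For $p\ge2$ and $q\ge3(p+1)/2$, the Stiefel manifold of $p$-frames in $\R^q$ satisfies $n\le3m/2$ and is not a sphere. Its standard projection retraction is global, so Definition \ref{def} alone does not suffice in Theorem \ref{thm:sphere}. However, \emph{every} embedding of this manifold in $\R^{q\times p}$ has arbitrarily small perturbations on which \eqref{RG} is multivalued for some linear $f$ and some $\alpha$.
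\end{remark}

\subsection{A rigidity theorem}

We now drop Assumption \ref{ass}. Let $\M$ be a hypersurface of the unit sphere $S=S^{m+1}\subset\R^{m+2}$. Let $\Omega_\pm$ be the components of $S\setminus\M$, let $\nu_x$ be the unit normal in $S$ pointing into $\Omega_+$, and put
\[
\eta_x(s)=x\cos s+\nu_x\sin s,\qquad A_\pm=\A\cap\Omega_\pm .
\]
For $a\in S$, let $\rho(a)$ be the spherical distance to $\M$, and let $F(a)$ be the set of nearest points. These are the maximizers of $\ip a\cdot$ on $\M$, and $\A$ is invariant under positive scaling. The next two lemmas hold equally for $\Omega_-$.

\begin{lemma}\label{lem:arc}
Let the projection retraction be global, let $a\in A_+$, and let $W\subset A_+\setminus\{-a\}$ be path-connected with $a\in W$. Then $W$ contracts to a point in $\Omega_+$.
\end{lemma}

\begin{proof}
It suffices to show that the shortest arcs from $a$ to the points of $W$ miss $\M$. If not, move $a'$ along a path in $W$, starting at $a$, until the arc first meets $\M$. This arc lies in $\overline\Omega_+$, so it is tangent to $\M$ at a point $x=\lambda a+\mu a'$ with $\lambda,\mu>0$. Hence $a,a'\in\R x+T_x$. Since $\lambda\ip ax+\mu\ip{a'}x=1$, one of $a,a'$ has a positive multiple in $x+T_x$. This contradicts Definition \ref{def}.
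\qed
\end{proof}

The following is a convex-analytic version of the propagation of singularities of the distance function, compare \cite{albano}.

\begin{lemma}\label{lem:push}
There is a continuous family of maps $c_\sigma:\M\to\Omega_+$, $0\le\sigma\le\sigma_0$, homotopic in $\overline\Omega_+$ to the inclusion, such that $x\in F(c_0(x))$ for all $x$ and $c_\sigma(\M)\subset A_+$ for $\sigma>0$. Moreover, $A_+$ is path-connected.
\end{lemma}

\begin{proof}
Let $\vartheta(x)=\vartheta(x,\nu_x)\in(0,\pi)$ be the continuous function of Lemma \ref{lem:cut} for the ambient manifold $S$. Put
\[
y=x+\tfrac r2\,\eta_x(\vartheta(x)+\sigma),\qquad c_\sigma(x)=\frac{y-P_K(y)}{\|y-P_K(y)\|}.
\]
For $\sigma=0$, the point $x$ maximizes $\ip{y-x}\cdot$ on $K$. Thus $P_K(y)=x$ and $c_0(x)=\eta_x(\vartheta(x))$, and the normal geodesics deform $c_0$ to the inclusion. By compactness, for all small $\sigma$ we have $\vartheta+\sigma<\pi$, and $c_\sigma$ is defined with values in $\Omega_+$.

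For $\sigma>0$, the point $x$ no longer maximizes $\ip{y-x}\cdot$, so $P_K(y)\ne x$. Since $y-x\in N_x$ has length $r/2$, the unique nearest point of $y$ in $\M$ is $x$. Hence $P_K(y)\notin\M$. On the other hand, $P_K(y)$ maximizes $\ip{c_\sigma(x)}\cdot$ on $K$, so it lies in the convex hull of $F(c_\sigma(x))$. This set therefore has at least two points.

Finally, let $a\in A_+$ and $x\in F(a)$. Then $a=c_0(x)$, because a point $\eta_x(s)$ with $0<s<\vartheta(x)$ has only one nearest point. The path $\sigma\mapsto c_\sigma(x)$ joins $a$ within $A_+$ to the path-connected set $c_{\sigma_0}(\M)$.
\qed
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\M$ be a hypersurface of $S^{m+1}$ that is not an integral homology sphere. Its projection retraction in $\R^{m+2}$ is global if and only if, up to an orthogonal transformation,
\[
\M=S^{j}(\cos\theta)\times S^{m-j}(\sin\theta)
\]
for some $0<j<m$ and $0<\theta<\pi/2$, where the arguments denote radii.
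\end{theorem}

\begin{proof}
On such a product both components of $x+u$ are nonzero, so the projection is unique. Conversely, let the retraction be global. Choose a coefficient field for which $H^i(\M)\ne0$ for some $0<i<m$. The Mayer--Vietoris sequence gives
\[
H^i(\overline\Omega_+)\oplus H^i(\overline\Omega_-)\cong H^i(\M)\qquad(0<i<m),
\]
and $H^m(\overline\Omega_\pm)=0$ by Alexander duality. By Poincar\'e duality, there are therefore classes $z_\pm\in H^*(\M)$ of positive degree, restricted from $\overline\Omega_\pm$, with
\begin{equation}\label{cup}
z_+\smile z_-\ne0 .
\end{equation}

First, $A_\pm=-A_\pm$. Indeed, if $a\in A_+$ and $-a\notin A_+$, then Lemmas \ref{lem:arc} and \ref{lem:push} make the inclusion $\M\to\overline\Omega_+$ null-homotopic. This gives $z_+=0$, contrary to \eqref{cup}. The same argument applies to $A_-$.

Second, for $a\in A_+$, every path component $W$ of $A_+\setminus\{a\}$ contracts in $\Omega_+$. If $-a\in W$, apply Lemma \ref{lem:arc} with the base point $-a$. Otherwise apply it to $W\cup\{a\}$ with the base point $a$. This set is path-connected, as one sees by following a path in $A_+$ from $W$ until it first reaches $a$. The same holds for $A_-$.

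Third, we claim that
\begin{equation}\label{meet}
F(a)\cap F(b)\ne\emptyset\qquad\text{for all }a\in A_+,\ b\in A_- .
\end{equation}
If not, cover $\M$ by open sets $U_\pm$ with $\overline U_+\cap F(a)=\overline U_-\cap F(b)=\emptyset$. Then $a\notin c_0(\overline U_+)$, so $c_\sigma(U_+)\subset A_+\setminus\{a\}$ for small $\sigma>0$. By the second step, each component of $U_+$ contracts in $\overline\Omega_+$, and hence $z_+|_{U_+}=0$. Likewise $z_-|_{U_-}=0$. The product $z_+\smile z_-$ then comes from $H^*(\M,U_+\cup U_-)=0$, as in Lusternik--Schnirelmann theory. This contradicts \eqref{cup}.

Every path in $S$ from $a$ to $b$ crosses $\M$, so \eqref{meet} shows that the spherical distance is $\operatorname{dist}(a,b)=\rho(a)+\rho(b)$. Applying this to both $a$ and $-a$ gives
\[
\pi=\operatorname{dist}(a,b)+\operatorname{dist}(-a,b)=\rho(a)+\rho(-a)+2\rho(b).
\]
Thus $\rho$ is constant on $A_-$. By symmetry it has a constant value $\theta$ on $A_+$, and its value on $A_-$ is $\pi/2-\theta$. Consequently $A_+\perp A_-$.

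Let $Y$ be the linear span of $A_+$. Letting $\sigma\to0$ in Lemma \ref{lem:push}, on both sides of $\M$, gives $\eta_x(\theta)\in Y$ and $\eta_x(\theta-\pi/2)\in Y^\perp$ for every $x\in\M$. Since
\[
x=\eta_x(\theta)\cos\theta+\eta_x(\theta-\pi/2)\sin\theta,
\]
$\M$ lies in the product of the spheres of radii $\cos\theta$ in $Y$ and $\sin\theta$ in $Y^\perp$. Both subspaces have dimension at least two, because $A_\pm$ are nonempty, connected and symmetric. The product is therefore a connected $m$-manifold, and it equals $\M$.
\qed
\end{proof}

\begin{remark}
No surface of genus at least two in $S^3$ has a global projection retraction, and the only tori in $S^3$ that have one are products of round circles. In particular, the converse of Theorem \ref{thm:hull} fails in codimension two. We do not have a full classification for $k\ge2$, and we do not know whether the bound in Theorem \ref{thm:sphere} is sharp for $m\notin\{2,4,8,16\}$.
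\end{remark}

\end{document}
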